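# Optimal Approximation of Every Nonnegative Local Density Metric

Claude

*Autonomous unpublished manuscript*

Which suspiciousness metrics can a fraud detector optimize, and how well? We answer this for metrics that divide total suspiciousness by the number of flagged nodes. The total may be any sum of nonnegative terms, each depending on the roles of a bounded number of nodes and vanishing when none of them is flagged.

For a family $\Gamma$ of such terms, let $\alpha(\Gamma)$ be the integrality gap of a natural semidefinite program. We show that (a) one randomized polynomial-time algorithm achieves ratio $\alpha(\Gamma)-\varepsilon$ for every $\Gamma$, (b) by the recent Unique Games Theorem, finding a solution with ratio $\alpha(\Gamma)+\varepsilon$ is NP-hard under Turing reductions, and (c) $\alpha(\Gamma)$ is computable to any precision when $\Gamma$ is finite. When nodes are simply flagged or unflagged, and P $\ne$ NP, we also identify all exactly solvable families and show that the best ratio for monotone counting rewards on $r$ nodes is $\Theta(1/\log r)$. The previous guarantee for these rewards was $1/r$.

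Additional Key Words and Phrases: Fraud detection, densest subgraph, semidefinite programming, hardness of approximation

## 1. INTRODUCTION

Suppose an analyst writes down a new score for suspicious groups of accounts. Can the highest-scoring group be found efficiently? If not, how close can any algorithm come?

FRAUDAR [Hooi et al. 2017] scores a set $S$ by $f(S)/|S|$, where $f$ adds up node and edge weights. Its authors close by asking for a characterization of the objectives that can be efficiently approximated. Many natural scores lie outside their class. For example, one may count the products that get most of their reviews from $S$, or reward links between accounts with different roles.

We give such a characterization when $f$ is a sum of nonnegative local terms. Without the denominator, this is the setting of Raghavendra's theorem on constraint satisfaction [Raghavendra 2008]. That theory, however, has additive errors proportional to the weight of the *whole* instance. A fraud ring may carry a vanishing fraction of that weight, so neither the rounding guarantee nor the hardness proof carries over. Our proofs keep every error proportional to the size of the solution.

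Our contributions are the following. Throughout, the number of roles and the number of nodes per term are bounded, unless stated otherwise.

—*Algorithm*: one rounding scheme attains the integrality gap $\alpha(\Gamma)$, up to any $\varepsilon>0$, for every family $\Gamma$ of nonnegative terms (Theorem 4.3).

—*Optimality*: unless P = NP, no polynomial-time algorithm finds solutions with a better constant ratio (Theorem 4.6). For finite $\Gamma$, this threshold is computable (Corollary 5.1).

—*Dichotomy*: with one role, the optimum can be found exactly if all terms are supermodular, or if all are bounded by the sum of their values on single nodes. Otherwise there is no approximation scheme unless P = NP (Theorem 5.2).

—*Counting Metrics*: for nondecreasing functions of the number of flagged nodes among $r$, we improve the known ratio $1/r$ to $\Omega(1/\log r)$, which is optimal up to a constant unless P = NP (Theorem 5.3).

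Our inapproximability results use the Unique Games Theorem, which appears in a recent preprint [OpenAI 2026]. They may equally be read as conditional on the conjecture of Khot [2002]. The algorithms do not depend on it.

## 2. BACKGROUND AND RELATED WORK

**Dense Subgraph Mining:** Average degree can be maximized exactly by flows [Goldberg 1984] and within $1/2$ by peeling [Charikar 2000]. Exact solvability extends to clique counts [Tsourakakis 2015] and to all supermodular numerators [Chekuri et al. 2022]. Bengali et al. [2025] allow any monotone reward for partly contained hyperedges of size at most $r$. They prove hardness for a broad class of nonconvex rewards and give $1/r$-approximations.

**Constraint Satisfaction:** Raghavendra [2008] converts integrality gaps into Unique Games hardness. Raghavendra and Steurer [2009] attain the gap by projecting the vectors to constant dimension and merging nodes with similar projections. These are the closest earlier works, and we use both constructions. Our new steps are the reduction to one band of scales, the treatment of the nodes above that band, and a soundness analysis for arbitrarily small solutions.

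**Ratio Objectives and Size Constraints:** Bhaskara et al. [2012] study a signed quadratic ratio and introduce a ratio version of Unique Games as evidence of its hardness. Ghoshal and Lee [2022] study constraint satisfaction with a prescribed fraction of ones, assuming the Small-Set Expansion Hypothesis. We need neither assumption. Instead, we repeatedly extract and delete small partial solutions, in the manner of the Max Cut algorithm of Trevisan [2012].

Table I. Comparison with Earlier Guarantees

| Work | Objective | Guarantee |
|---|---|---|
| Hooi et al. [2017] | node and edge weights, divided by size | $1/2$, near-linear time |
| Bengali et al. [2025] | monotone counting terms, divided by size | $1/r$ |
| Raghavendra [2008]; Raghavendra and Steurer [2009] | local terms, no denominator | integrality gap |
| This article | nonnegative local terms, divided by size | integrality gap |

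## 3. PROBLEM DEFINITION

Fix integers $q,r\ge1$ and write $[q]=\{1,\dots,q\}$. A *labeling* $\sigma$ gives each node $v$ a value $\sigma_v\in\{0,1,\dots,q\}$. If $\sigma_v\ne0$, the node is *flagged* with *role* $\sigma_v$.

A *rule* is a function $\varphi:\{0,\dots,q\}^s\to\mathbb Q_{\ge0}$ with $s\le r$ and $\varphi(0,\dots,0)=0$. Let $\Gamma$ be any set of rules, not all zero. An *instance* $I$ over $\Gamma$ has nodes with costs $c_v>0$ and a list of *terms*. A term $e$ consists of a tuple of distinct nodes, a rule $\varphi_e\in\Gamma$, and a weight $w_e\ge0$. A labeling of the nodes of a term is a *pattern*. The metric is

$$g(\sigma)=\frac{f(\sigma)}{c(\sigma)},\qquad f(\sigma)=\sum_e w_e\varphi_e(\sigma|_e),\qquad c(\sigma)=\sum_{v:\sigma_v\neq0}c_v. \tag{1}$$

We write $\mathrm{OPT}(I)$ for the maximum of $g$ over $\sigma\ne0$. Our algorithms allow arbitrary costs, and our hardness theorem holds for unit costs.

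*Example 3.1.* With $q=1$ and the rules $x$ and $xy$, Equation (1) gives the FRAUDAR metrics.

*Example 3.2.* Let the nodes be users. Each product contributes 1 if at least a given positive fraction of its reviewers are flagged, so $r$ is the largest product degree. Then $g$ counts customers served per fraudulent account. Camouflage edges from flagged users cannot lower it.

PROBLEM DEFINITION 1. *For each $\Gamma$, determine the supremum of the ratios $\beta$ for which a polynomial-time algorithm finds a labeling with $g(\sigma)\ge\beta\,\mathrm{OPT}(I)$ on every instance.*

## 4. PROPOSED METHOD

### 4.1. Relaxation

A *vector solution* assigns to each node $v$ pairwise orthogonal vectors $Y_{v,1},\dots,Y_{v,q}$, and to each term $e$ a nonnegative measure $\lambda_e$ on its nonzero patterns $\omega$. We require

$$\langle Y_{u,a},Y_{v,b}\rangle=\lambda_e(\omega_u=a,\ \omega_v=b)\qquad(u,v\in e;\ a,b\in[q]). \tag{2}$$

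The *mass* of $v$ is $x_v=\sum_a\|Y_{v,a}\|^2$. The *reward* of the solution is $\sum_ew_e\sum_\omega\lambda_e(\omega)\varphi_e(\omega)$, and its *value* is the reward divided by $\sum_vc_vx_v$.

Let $\mathrm{SDP}(I)$ be the largest value. Fixing $\sum_vc_vx_v=1$ makes this a semidefinite program. Every labeling gives a one-dimensional solution, so $\mathrm{SDP}\ge\mathrm{OPT}$. Define

$$\alpha(\Gamma)=\inf_I\frac{\mathrm{OPT}(I)}{\mathrm{SDP}(I)},$$

over instances with real weights and costs and $\mathrm{SDP}(I)>0$. Let $\alpha_N(\Gamma)\ge\alpha(\Gamma)$ be the same infimum over instances with at most $N$ nodes.

The following bound will replace the total weight in all error estimates.

LEMMA 4.1. *Given numbers $m_v\ge0$, let $m(\omega)$ be the least $m_v$ over the nodes flagged by $\omega$, and put $\pi_e=w_e\sum_{\omega\ne0}\varphi_e(\omega)m(\omega)$. Then*

$$\sum_e\pi_e\le(q+1)^r\,\mathrm{OPT}\sum_vc_vm_v.$$

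PROOF. For $\tau>0$, give the nodes with $m_v\ge\tau$ independent uniform values in $\{0,\dots,q\}$, and give the others 0. If $\tau\le m(\omega)$, the pattern $\omega$ occurs with probability at least $(q+1)^{-r}$. Take expectations in $f(\sigma)\le\mathrm{OPT}\cdot c(\sigma)$ and integrate over $\tau$. □

Taking $m=x$ and using $\lambda_e(\omega)\le m(\omega)$ shows that $\alpha(\Gamma)\ge(q+1)^{-r}$.

### 4.2. Algorithm

The masses may span unboundedly many scales. We keep one band of scales and leave all lighter nodes unflagged. The heavier nodes are cheap to flag, but different nodes of the band may want them in different roles. We ignore these preferences and round the heavier nodes independently. The main point of the analysis is that this costs nothing beyond the integrality gap.

*Parameters.* For $0<\varepsilon<1/8$, set

$$k=\lceil r/\varepsilon\rceil,\qquad \eta=\frac{\varepsilon}{8q},\qquad L=\frac{14q}{\eta},\qquad \Delta=\frac{\varepsilon^2}{4Lr^3(q+1)^r}.$$

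Choose an integer $T\ge2rq/\varepsilon$ with $(4/T)^{1/4}+r/T\le\Delta/2$. Put $\Lambda=T^{2k}$ and $\theta=\Delta/(2\Lambda^2)$. Then $rq\theta\Lambda<\eta/2$ and $r^2\theta\le\varepsilon$.

*Bands.* The *level* of a node of positive mass is $\lfloor\log_{T^2}x_v\rfloor$. Given a shift $s\in\{0,\dots,k-1\}$, skip the levels congruent to $s$ modulo $k$. The nodes in each remaining run of $k-1$ levels form a *band*.

The masses in a band $B$ lie in an interval $[\mathrm{lo},\mathrm{hi})$ with $\mathrm{hi}=T^{2k-2}\,\mathrm{lo}$. The nodes in higher bands form the *context* of $B$, and have mass at least $T^2\,\mathrm{hi}$. Band and context nodes are *live*. Put $M=T\cdot\mathrm{hi}$.

*Profiles.* Each live node receives a scale $m_v$ and a vector $d_v\in[\eta,1]^q$.

—For $v\in B$, let $m_v\in[2x_v,4x_v)$ be $\mathrm{lo}$ times a power of two. Let $d_{v,a}$ be the least multiple of $\eta$ that is at least $\|Y_{v,a}\|^2/m_v+\eta$.

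—For a context node, let $m_v=M$ and $d_{v,a}=1/q$.

Thus $M/\Lambda\le m_v\le M$ and $\sum_ad_{v,a}\le1$. The *profile* of $v$ is $(m_v/\mathrm{lo},\,d_v)$. It lies in a finite set depending only on $q,r,\varepsilon$. Nodes that are not live get $m_v=0$.

*Types.* A *$d$-frame* is a $q\times D$ matrix with orthogonal rows of squared lengths $d_1,\dots,d_q$. Appendix A proves the following standard fact.

LEMMA 4.2. *There are a dimension $D$ and finite sets $\mathcal N_d$ of $d$-frames, for $d\in[\eta,1]^q$, with sizes bounded by a computable function of $q,\eta,\theta$, such that the following holds. Let $Z,Z'$ be $q\times D$ matrices whose pairs of columns are i.i.d. centered Gaussians, with covariances $\operatorname{diag}d$ and $\operatorname{diag}d'$ and cross-covariance $K$. Let $Q\in\mathcal N_d$ and $Q'\in\mathcal N_{d'}$ be nearest to $Z/\sqrt D$ and $Z'/\sqrt D$. With probability at least $1-\theta$, every entry of $QQ'^{\top}-K$ has absolute value at most $\theta$.*

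The algorithm draws a $q\times D$ matrix $Z_v$ for each live node. Each column uses a fresh standard Gaussian vector $\xi$, shared by all nodes, and fresh independent standard Gaussians $\xi_{v,a}$. Its entry $a$ is

$$\frac{\langle\xi,Y_{v,a}\rangle}{\sqrt{m_v}}+\sqrt{d_{v,a}-\frac{\|Y_{v,a}\|^2}{m_v}}\;\xi_{v,a}\quad\text{in the band},\qquad \frac{\xi_{v,a}}{\sqrt q}\quad\text{in the context}. \tag{3}$$

The *type* of $v$ is its profile together with the frame of $\mathcal N_{d_v}$ nearest to $Z_v/\sqrt D$. Its distribution depends only on the profile. Let $p_0$ be the least positive probability of any type under its profile, and let $N$ be $r$ plus the number of possible types. Both depend only on $q,r,\varepsilon$.

**ALGORITHM 1:** BANDROUND

1. Compute a vector solution with $\sum_vc_vx_v=1$ and value $V\ge(1-\varepsilon)\mathrm{SDP}$.
2. For every shift and every nonempty band, repeat $\lceil1/(\varepsilon p_0)\rceil$ times:
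   - Draw the types of the live nodes using (3).
   - Evaluate $g$ on every nonzero labeling that is constant on each type and flags only live nodes.
3. Return the best labeling found.

*Scalability.* Each repetition evaluates at most $(q+1)^N$ labelings. The running time is therefore a constant depending on $q,r,\varepsilon$ times a fixed polynomial in the input size. As usual, the Gaussians need only be sampled to polynomially many bits.

### 4.3. Theoretical Bounds

THEOREM 4.3. *For every family $\Gamma$ of rules and every instance over $\Gamma$, with probability at least $1/2$ Algorithm 1 returns $\sigma$ with*

$$g(\sigma)\ge(\alpha_N(\Gamma)-8\varepsilon)\,\mathrm{SDP}.$$

*In particular, it achieves approximation ratio $\alpha(\Gamma)-8\varepsilon$.*

We may assume $\mathrm{SDP}>0$, and hence $\mathrm{OPT}>0$. We need two lemmas. For a band $B$, let $V_B$ be the reward from the patterns that flag only live nodes and at least one node of $B$. Put

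$$C_B=\sum_{v\in B}c_vx_v+M\sum_{v\text{ in the context}}c_v.$$

LEMMA 4.4. *For some shift and some nonempty band, $V_B\ge(1-2\varepsilon)V\,C_B$.*

PROOF. A pattern of positive measure flags at most $r$ nodes, all of positive mass. For all but $r$ shifts, none of them is skipped. The pattern is then counted in $V_B$ for the lowest band in which it flags a node. Hence some shift has $\sum_BV_B\ge(1-\varepsilon)V$.

For a node $v$, the values $M$ of the bands below it decrease geometrically and sum to at most $2x_v/T\le\varepsilon x_v$. So $\sum_BC_B\le1+\varepsilon$, and the claim follows by averaging. □

The second lemma bounds the effect of changing Gaussian correlations. It uses Slepian's interpolation method. The unequal exponents matter: two nodes whose scales differ by a factor $R$ can have correlation $R^{-1/2}$, and a Cauchy–Schwarz bound would lose exactly $R^{1/2}$.

LEMMA 4.5. *Let $(Z_1,\dots,Z_s)$ and $(Z'_1,\dots,Z'_s)$ be tuples of $q\times D$ matrices whose stacked columns are i.i.d. centered Gaussians with covariances $K$ and $K'$. Suppose that $K\succeq\gamma I$, that $K$ and $K'$ have the same diagonal blocks, and that their $(i,j)$ blocks differ entrywise by at most $\delta_{ij}$. Let $A_i$ be measurable sets with $\Pr[Z_1\in A_1]\le\mu_1$ and $\min(\Pr[Z_j\in A_j],\Pr[Z_j\notin A_j])\le\mu_j$ for $j>1$. Then*

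$$\Pr[\forall i:Z_i\in A_i]-\Pr[\forall i:Z'_i\in A_i]\le\frac{7q}{\gamma}\Big(\mu_1\sum_{i<j}\delta_{ij}+\sum_{j>1}\delta_{1j}\,\mu_1^{3/4}\mu_j^{1/4}\Big).$$

PROOF. The left side is at most $\mu_1$, so we may assume $q\sum_{i<j}\delta_{ij}\le\gamma/2$. Then $\|K-K'\|\le\gamma/2$, and $K_t=(1-t)K+tK'\succeq(\gamma/2)I$ for $t\in[0,1]$.

Put $\nu^2=\gamma/4$ and $h_i(z)=\Pr[z+\nu G\in A_i]$, where $G$ is a standard Gaussian matrix. The derivative of $h_i$ in a unit direction $u$ is $\nu^{-1}\mathbb E[1_{A_i}(z+\nu G)\langle G,u\rangle]$. Hölder's inequality, applied to $A_i$ and to its complement, gives

$$\|\nabla h_i\|\le3^{1/4}\nu^{-1}\min(h_i,1-h_i)^{3/4}. \tag{4}$$

Let $W^t$ have i.i.d. centered Gaussian columns with covariance $K_t-\nu^2I$, and put $P(t)=\mathbb E\prod_ih_i(W^t_i)$. The two probabilities in the lemma are $P(0)$ and $P(1)$. Since the diagonal blocks are constant, $\mathbb Eh_i(W_i^t)=\Pr[Z_i\in A_i]$ for all $t$, and Gaussian integration by parts gives

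$$|P'(t)|\le\sum_{i<j}q\,\delta_{ij}\;\mathbb E\Big[\|\nabla h_i\|\,\|\nabla h_j\|\prod_{l\ne i,j}h_l\Big].$$

If $i>1$, keep the factor $h_1$ and use (4): the expectation is at most $\sqrt3\,\nu^{-2}\mu_1$. If $i=1$, then (4) and Hölder's inequality bound it by $\sqrt3\,\nu^{-2}\mu_1^{3/4}\mu_j^{1/4}$. Finally, $\sqrt3\,\nu^{-2}<7/\gamma$. □

PROOF OF THEOREM 4.3. Fix the band of Lemma 4.4. We build an instance $J$ on the set of types, apply the definition of $\alpha_N$ to it, and transfer its optimum back to $I$. The algorithm never constructs $J$.

*Step 1: Local measures.* For a term $e$, keep the patterns of $\lambda_e$ that flag a node of $B$, and change to 0 the entries of all nodes that are not live. Call the resulting measure $\lambda_e^B$. It has total mass at most $r\cdot\mathrm{hi}$ and satisfies (2) for $u,v\in B$. As rules are nonnegative, these measures have total reward at least $V_B$.

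Add mass $\theta M$ to every pattern that flags two live nodes and nothing else. Then add mass to the patterns that flag a single live node, until each event $\{\omega_v=a\}$ has mass $m_vd_{v,a}$. The first addition contributes at most $rq\theta M\le\eta m_v/2$ to this event. For a context node, $\lambda_e^B$ contributes at most $rM/T\le M/(2q)$. So, in the band and in the context, every single-node pattern receives at least $\eta m_v/2$. Call the result $\lambda_e'$.

Over the live nodes of $e$, define the matrix $K_e$ with entries

$$\lambda'_e(\omega_u=a,\ \omega_v=b)/\sqrt{m_um_v}.$$

Its diagonal blocks are $\operatorname{diag}d_v$, and the single-node patterns give $K_e\succeq(\eta/2)I$.

Let $K_e'$ be the covariance of (3) on the same nodes. For $u\neq v$, let $\delta_{uv}$ be the largest entrywise difference between the $(u,v)$ blocks of $K_e$ and $K'_e$. Let $R_{uv}\in[1,\Lambda]$ be the ratio of the larger scale to the smaller. There are three cases.

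—For two band nodes, $\delta_{uv}\le\theta\Lambda$.

—For two context nodes, $\delta_{uv}\le r/T+\theta\Lambda$ and $R_{uv}=1$.

—For one of each, $\delta_{uv}\le R_{uv}^{-1/2}+\theta\Lambda$ and $R_{uv}\ge T/4$.

In all cases,

$$\delta_{uv}R_{uv}^{1/4}\le\Delta. \tag{5}$$

*Step 2: Raising the costs.* With $\pi_e$ as in Lemma 4.1, define for each live node

$$\rho_v=\frac{Lr^2\Delta}{m_v}\sum_{e\ni v}\pi_e,\qquad c'_v=c_v+\frac{\rho_v}{\varepsilon\,\mathrm{OPT}}.$$

Since $\sum_vc_vm_v\le4C_B$, Lemma 4.1 gives $\sum_v\rho_vm_v\le\varepsilon^2\,\mathrm{OPT}\cdot C_B$. A band node has $m_v\sum_ad_{v,a}\le x_v+2q\eta m_v\le(1+\varepsilon)x_v$. Therefore

$$\sum_{v\text{ live}}c'_v\,m_v\sum_ad_{v,a}\le(1+2\varepsilon)C_B. \tag{6}$$

*Step 3: The instance $J$.* Give each type $t$ the cost $\sum_vc'_v\Pr[v\text{ has type }t]$. The nodes of $J$ are the types of positive cost, together with $r$ dummy nodes.

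For each term $e$, draw Gaussian matrices with column covariance $K_e$ and convert them to types. Call the resulting tuple *accurate* if all inner products between rows of different frames are within $\theta$ of the entries of $K_e$. By Lemma 4.2, this has probability at least $1-r^2\theta\ge1-\varepsilon$.

The types in an accurate tuple are distinct. Indeed, if $u$ and $v$ had the same type, their first rows would have inner product $d_{v,1}$. But $K_e\succeq(\eta/2)I$ forces the corresponding entry of $K_e$ to be at most $d_{v,1}-\eta/2$, and $\theta<\eta/2$.

For each accurate tuple, give $J$ a term with rule $\varphi_e$ and weight $w_e$ times the probability of the tuple. Fill the positions that are not live with distinct dummies. Because $V_B>0$, some labeling of $J$ has positive score without flagging a dummy. Make the dummies so costly that no optimal labeling flags them.

We next give $J$ a vector solution. A type with scale $m$ and frame $Q$ receives the rows of $\sqrt m\,Q$, and dummies receive zero vectors. On a term coming from $e$, start with $\lambda'_e$. Each equation (2) with $u\ne v$ is then off by some $t$ with $|t|\le\theta M$. Add $t$ to the corresponding two-node pattern, and subtract $t$ from its two single-node patterns. This repairs that equation and affects no other.

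The repairs remove at most $\theta M$ from each two-node pattern and at most $rq\theta M$ from each single-node pattern. The repaired measure therefore still dominates $\lambda_e^B$, so the reward is at least $(1-\varepsilon)V_B$. The denominator is the left side of (6). Hence

$$\beta:=\mathrm{OPT}(J)\ge\alpha_N\,\frac{(1-\varepsilon)V_B}{(1+2\varepsilon)C_B}\ge\alpha_N(1-6\varepsilon)\,\mathrm{SDP}(I). \tag{7}$$

If $\beta\le2\varepsilon\,\mathrm{OPT}$, the bound claimed in the theorem is nonpositive. Assume otherwise.

*Step 4: Returning to $I$.* Let $F$ be an optimal labeling of $J$. Let $\sigma$ apply $F$ to the types drawn by the algorithm, and put $\mu_v=\Pr[\sigma_v\ne0]$. The cost of $F$ in $J$ is $\sum_vc'_v\mu_v$. If each term used covariance $K_e$, the expected value of $f$ would thus be at least $\beta\sum_vc'_v\mu_v$.

The algorithm uses $K'_e$ instead. Fix a nonzero pattern $\omega$ of $e$ that flags only live nodes. Apply Lemma 4.5 with $\gamma=\eta/2$, taking as node 1 a flagged node of least scale. We have

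$$\mu_1^{3/4}\mu_j^{1/4}\le m(\omega)R_{1j}^{1/4}\max_{v\in e\text{ live}}\frac{\mu_v}{m_v}.$$

By (5), the probability of $\omega$ drops by at most $Lr^2\Delta\,m(\omega)\sum_{v\in e\text{ live}}\mu_v/m_v$. Summed over terms and patterns, the loss is at most $\sum_v\rho_v\mu_v$. Since $\rho_v\le\varepsilon\,\mathrm{OPT}\,c_v'$,

$$\mathbb Ef(\sigma)\ge(\beta-\varepsilon\,\mathrm{OPT})\sum_vc'_v\mu_v\ge(\beta-\varepsilon\,\mathrm{OPT})\,\mathbb Ec(\sigma).$$

Let $c^*>0$ be the total cost of the nodes with $\mu_v>0$. Each of them has $\mu_v\ge p_0$. The variable $f(\sigma)-(\beta-2\varepsilon\,\mathrm{OPT})c(\sigma)$ is at most $\mathrm{OPT}\,c^*$ and has mean at least $\varepsilon p_0\,\mathrm{OPT}\,c^*$. It is therefore positive with probability at least $\varepsilon p_0$.

In that event, (7) gives $g(\sigma)\ge(\alpha_N-8\varepsilon)\mathrm{SDP}$. The algorithm examines $\sigma$, and the repetitions raise the success probability above $1/2$. □

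### 4.4. Implications: No Algorithm Does Better

A *unique game* is a bipartite multigraph with a permutation $\pi$ of $[R]$ on each edge $(u,v)$. A vertex labeling $\ell$ satisfies the edge if $\pi(\ell(v))=\ell(u)$. The Unique Games Theorem [OpenAI 2026] states that for all $\epsilon_0,\delta\in(0,1/2)$ there is $R$ for which the following is NP-hard: distinguish games in which a $1-\epsilon_0$ fraction of the edges can be satisfied from games in which at most a $\delta$ fraction can. Passing to unweighted bipartite games is standard.

THEOREM 4.6. *Fix $\Gamma$ and $\varepsilon>0$. Suppose that a polynomial-time algorithm finds a labeling with $g(\sigma)\ge(\alpha(\Gamma)+\varepsilon)\mathrm{OPT}$ on every unit-cost instance over $\Gamma$. Then, by the Unique Games Theorem, P = NP. If the algorithm is randomized, NP $\subseteq$ BPP.*

PROOF. Parameters in this proof are unrelated to those of Section 4.2. The analytic facts we use are stated in Appendix B.

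*Step 1: A gap instance.* Choose a rational instance $I$ with all costs $c_i\ge1$ and optimum $s$, and a vector solution of value $V$ with $s<(\alpha+\varepsilon)V$. Add a small multiple of the sum of the solutions given by all labelings. This makes the Gram matrix $G$ positive definite and every $\lambda_e(\omega)$ positive. After a small perturbation preserving (2), the solution is also rational.

Let $\bar x$ be the diagonal of $G$. Choose a rational $p>0$ so small that $pG-p^2\bar x\bar x^\top\succeq0$, all $px_i<1$, and all $p\lambda_e$ have mass below 1. Complete $p\lambda_e$ to a probability distribution $\nu_e$ by placing the rest on the zero pattern. The marginals $\nu_i$, given by $\nu_i(a)=p\|Y_{i,a}\|^2$ for $a\neq0$, do not depend on $e$. There is a single Gaussian vector $(\mathcal G_{i,a})$ with means $p\bar x$ and second moments $pG$. On each term, these moments match those of the indicators $1[\omega_i=a]$.

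Choose rational $\eta,\epsilon_0,\zeta>0$ with $(\alpha+\varepsilon)(1-r\eta-2r\epsilon_0)V\ge s+2\zeta$.

*Step 2: From a game to an instance.* We use the long-code construction of Raghavendra [2008]. Vertices on either side of the game are always sampled in proportion to degree.

The nodes are triples $(v,i,z)$, where $v$ is a non-isolated right vertex, $i$ is a node of $I$, and $z\in\{0,\dots,q\}^R$. The cost is $c_i\Pr[v]\,\nu_i^{\otimes R}(z)$. For each term $e$, spread the weight $w_e$ over terms with rule $\varphi_e$ according to this experiment:

1. Sample a left vertex $u$ and $(z_i)_{i\in e}\sim\nu_e^{\otimes R}$.
2. Independently resample each coordinate of each $z_i$ from $\nu_i$ with probability $\eta$.
3. For each $i\in e$, independently sample an edge $(u,v_i)$ with permutation $\pi_i$, and use the node $(v_i,i,z_i\circ\pi_i)$.

All costs are multiples of $1/P$ for a polynomially bounded integer $P$. To obtain unit costs, replace a node of cost $c$ by $Pc$ clones, and spread $P$ times each term's weight uniformly over the choices of clones. A labeling of the clones then acts as an independent random labeling of the triples, with score $\mathbb Ef/\mathbb Ec$. We analyze it in this form.

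If $\ell$ satisfies a $1-2\epsilon_0$ fraction of the edges, label $(v,i,z)$ by $z_{\ell(v)}$. A union bound shows that the score is at least $(1-r\eta-2r\epsilon_0)V$. The assumed algorithm then returns a labeling of score at least $s+2\zeta$.

*Step 3: Locating the excess score.* Consider any labeling of score at least $s+2\zeta$, however few nodes it flags. For $a\in[q]$, let $h^a_{v,i}(z)$ be the probability that $(v,i,z)$ has role $a$. Let $\mathsf T$ be the resampling operator, and put

$$H^a_{u,i}(z)=\mathbb E_{(v,\pi)\text{ at }u}\,(\mathsf Th^a_{v,i})(z\circ\pi),\qquad \mu_u=\sum_{i,a}c_i\,\mathbb EH^a_{u,i},\qquad \mu_v=\sum_{i,a}c_i\,\mathbb Eh^a_{v,i}.$$

The cost is $\mu=\mathbb E\mu_u=\mathbb E\mu_v>0$. The numerator is $\mathbb Ef_u$, where $f_u$ is its value conditional on $u$. Given $u$ and the original strings $z_i$, the roles in a term are independent with probabilities $H^a_{u,i}(z_i)$. Also $f_u\le W:=\sum_ew_e\max\varphi_e$. We claim that $f_u\le(s+\zeta)\mu_u$ in each of two cases.

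First, suppose that $\mu_u\le\mu_0$, for a small constant $\mu_0$. Flagging only $i$ in $I$ earns at most $sc_i$, so the single-node patterns contribute at most $s\mu_u$. By Cauchy–Schwarz and Fact B.1, two given positions are both flagged with probability at most $\mu_u^{1+\gamma}$, where $\gamma>0$ is a constant. Thus $f_u\le s\mu_u+r^2W\mu_u^{1+\gamma}$. This proves the claim for small enough $\mu_0$.

Second, suppose that $\mu_u>\mu_0$ and all influences of all $H^a_{u,i}$ are at most a small constant $\tau$. Write $H^a_{u,i}$ as a multilinear polynomial in the indicators of the nonzero symbols, and substitute $R$ independent copies of $\mathcal G$. For each $i$, project the resulting vector onto $\{y\ge0:\sum_ay_a\le1\}$, and independently draw a value with these role probabilities. This is a random labeling of $I$.

Apply Fact B.2 to each term and each node. For any $\zeta'>0$ and small enough $\tau$, this labeling has $\mathbb Ef\ge f_u-\zeta'$ and $\mathbb Ec\le\mu_u+\zeta'$. Since $\mathbb Ef\le s\,\mathbb Ec$, taking $\zeta'=\zeta\mu_0/(s+1)$ proves the claim.

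Let $A$ be the set of left vertices in neither case. Then

$$\zeta\mu/W\le\Pr[u\in A]\le\mu/\mu_0. \tag{8}$$

*Step 4: A partial solution of the game.* Label each $u\in A$ by a coordinate whose influence on some $H^a_{u,i}$ exceeds $\tau$. For each right vertex $v$, list the coordinates with influence at least $\tau/2$ on some $\mathsf Th^a_{v,i}$.

By Fact B.3, the list of $v$ has at most $2\mu_v/(\eta\tau)$ entries. So all lists have size at most $b=2\sum_ic_i/(\eta\tau)$, and the set $A'$ of right vertices with nonempty lists has probability at most $2\mu/(\eta\tau)$.

Influences are convex and at most 1. Hence, for $u\in A$, at least a $\tau/2$ fraction of its edges can be satisfied from the list at the other end. Give each $v\in A'$ the best label on its list. By (8), the fraction of all edges satisfied is at least $\zeta\tau\mu/(2Wb)$. The fraction that touch $A\cup A'$ is at most $\mu(1/\mu_0+2/(\eta\tau))$.

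The factor $\mu$ cancels. We have found, in polynomial time, a nonempty partial labeling that satisfies at least a $\kappa$ fraction of the edges it touches. The constant $\kappa\in(0,1]$ does not depend on $R$ or on the game.

*Step 5: Repetition.* Start with a game from the Unique Games Theorem with $\delta<\kappa/2$. Apply Steps 2–4, delete the labeled vertices and their edges, and repeat until at least half of the original edges are gone. Reject if the algorithm ever returns a score below $s+2\zeta$, and accept otherwise.

If the original game is $(1-\epsilon_0)$-satisfiable, every game we query is $(1-2\epsilon_0)$-satisfiable, so we accept. Conversely, if we accept, the disjoint partial labelings together satisfy at least a $\kappa/2>\delta$ fraction of the original edges. This decides the NP-hard problem. A randomized algorithm is first amplified by repetition. □

## 5. APPLICATIONS

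We use the two theorems to answer three questions.

**Q1. Computing the threshold:** Can $\alpha(\Gamma)$ be determined from the rules?

**Q2. Exact solvability:** Which families can be optimized exactly?

**Q3. Counting metrics:** What is the threshold for metrics like Example 3.2?

### 5.1. Q1. Computing the Threshold

COROLLARY 5.1. *Given a finite $\Gamma$ and a rational $0<\varepsilon<1/8$, one can compute $\alpha(\Gamma)$ to within $9\varepsilon$.*

PROOF. Theorem 4.3 gives $\alpha\le\alpha_N\le\alpha+8\varepsilon$ for a computable $N$. Terms with the same tuple and rule can be merged by averaging their measures. An instance on $N$ nodes, with a vector solution, is therefore described by boundedly many real numbers. Whether $\alpha_N\ge\beta$ is then a sentence in the decidable first-order theory of the reals. Apply binary search. □

### 5.2. Q2. Exact Solvability

For $q=1$, view rules as set functions. A rule is *supermodular* if $\varphi(S\cup S')+\varphi(S\cap S')\ge\varphi(S)+\varphi(S')$ for all $S,S'$. It is *singleton-bounded* if $\varphi(S)\le\sum_{i\in S}\varphi(\{i\})$ for all $S$.

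THEOREM 5.2. *Let $q=1$. If all rules of $\Gamma$ are supermodular, or all are singleton-bounded, an optimal set can be found in polynomial time. Otherwise, unless P = NP, we have $\alpha(\Gamma)<1$, and by Theorem 4.6 there is no polynomial-time approximation scheme.*

PROOF. In the first case, maximize $f-\beta c$ by submodular minimization and search over $\beta$. In the second, $f(S)\le\sum_{v\in S}f(\{v\})$, so a single node is optimal.

Suppose that neither case holds. Call a function *expressible* if it equals $\max_y[f(x,y)-c(x,y)]$ for some instance over $\Gamma$, with zero costs allowed. Expressible functions are closed under sums, positive scaling, maximizing over variables, and subtracting nonnegative multiples of variables. A large cost fixes a variable to 0.

Take a rule $\varphi$ and a minimal set $S$ with $\gamma=\varphi(S)-\sum_{i\in S}\varphi(\{i\})>0$. Then $|S|\ge2$. Fix the other variables to 0 and put

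$$E(x)=\varphi(x)-\sum_{i\in S}\big(\varphi(\{i\})+\gamma/|S|\big)x_i.$$

By minimality, $E$ is zero on the two constant assignments and negative elsewhere. Maximizing over all but two variables, symmetrizing and scaling expresses $-1[x\ne y]=2xy-x-y$. Large multiples of this let us identify variables. Identifying all variables of $\varphi(x)-\sum_{i\in S}\varphi(\{i\})x_i$ expresses $\gamma x$. So every linear form is expressible, and so is $-x(1-z)$.

Next take a rule $\psi$ that is not supermodular. There are $S'$ and distinct $i,j\notin S'$ with

$$\psi(S'+i+j)+\psi(S')<\psi(S'+i)+\psi(S'+j).$$

Identify the variables of $S'$ with $z$, call those at $i,j$ by the names $x,y$, and fix the rest to 0. Adding a linear form and scaling gives an expressible $U$ with $U(x,y,1)=-xy$ and $U(0,0,0)=0$.

Given a graph and an integer $t\ge1$, form

$$\sum_vx_v+\sum_{uv\text{ an edge}}U(x_u,x_v,z)-(t-\tfrac12)z-W\sum_vx_v(1-z).$$

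For polynomially large $W$, this is at most 0 when $z=0$. When $z=1$, its maximum is the independence number minus $t-\frac12$. Attaching a fresh copy of $E$ to every node makes all costs positive without changing the maximum.

The resulting instance has $\mathrm{OPT}\ge1+1/\mathrm{poly}$ if the graph has an independent set of size $t$, and $\mathrm{OPT}\le1$ otherwise. If $\alpha(\Gamma)=1$, the semidefinite program tells these cases apart. □

### 5.3. Q3. Counting Metrics

A *counting rule* has $q=1$ and is a nondecreasing function of the number of flagged nodes. Let $H_r=1+\frac12+\dots+\frac1r$.

THEOREM 5.3. *For counting rules on at most $r\ge2$ nodes, a deterministic polynomial-time algorithm achieves ratio $1/(8+4\lceil\log_2r\rceil)$, even when $r$ is part of the input. For each fixed $r$, this family has $\alpha\le2/H_r$. By Theorem 4.6, no larger constant ratio is achievable unless P = NP.*

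PROOF. Write each rule as a nonnegative combination of thresholds $1[|S\cap e|\ge t]$ with weights $w_{e,t}$. Maximize $\sum w_{e,t}y_{e,t}$ over $x,y\ge0$, subject to

$$\sum_vc_vx_v=1,\qquad\sum_{v\in e}\min(x_v,y_{e,t})\ge t\,y_{e,t}.$$

This is a linear program, and its value $V$ is at least $\mathrm{OPT}$. Assume $V>0$.

For $\tau=2^i$ with $i\in\mathbb Z$, put $z_v=\min(1,x_v/\tau)$. Flag each node with $z_v\ge1/(2r)$ independently with probability $\min(1,2z_v)$, and flag no others.

Suppose that $\tau\le y_{e,t}$, so that $\sum_{v\in e}z_v\ge t$. Say $j$ nodes of $e$ have $z_v\ge1/2$; these are certainly flagged. If $j<t$, the remaining probabilities sum to at least $2(t-j)-1\ge t-j$. A sum of independent Bernoulli variables whose mean is at least an integer reaches that integer with probability at least $1/2$ [Jogdeo and Samuels 1968]. So the threshold is met with probability at least $1/2$, and $\sum_\tau\tau\,\mathbb E_\tau f>V/2$.

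For each node, $\sum_\tau\tau\Pr_\tau[v\text{ is flagged}]\le(4+2\lceil\log_2r\rceil)x_v$. Hence some $\tau$ has $\mathbb E_\tau[f-\beta c]>0$ for $\beta=V/(8+4\lceil\log_2r\rceil)$. Only polynomially many distinct distributions arise. Their expectations are computable by dynamic programming, so conditional expectations yield a set of score above $\beta$.

For the upper bound, take $r$ unit-cost nodes carrying all $r$ thresholds, each with weight 1. Then $f(S)=|S|$ and $\mathrm{OPT}=1$. Use unit vectors with pairwise inner products $1/2$.

For threshold $t$, spread mass $r/(2t)$ uniformly over the $t$-subsets. This gives each node mass $1/2$ and each pair mass $\kappa=(t-1)/(2r-2)$. Add mass $1/2-\kappa$ to the full set and $\kappa$ to every singleton. Now (2) holds, and the value is at least $\frac1r\sum_t\frac r{2t}=H_r/2$. □

## 6. CONCLUSION

We have determined the approximation threshold of every density metric built from nonnegative rules on boundedly many nodes and roles.

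—*Algorithm*: rounding one band of scales attains the semidefinite gap up to any $\varepsilon$.

—*Optimality*: by the Unique Games Theorem, finding better solutions is NP-hard.

—*Explicit Cases*: with one role and P $\neq$ NP, there are exactly two tractable classes, and counting rules have threshold $\Theta(1/\log r)$.

Several questions remain. The constants in Algorithm 1 are far too large for practice, and we do not know whether the threshold can be reached in near-linear time. Our hardness proof concerns finding a labeling and does not cover estimating its score. Finally, our results do not cover negative rules or denominators that are nonlinear in the size.

## APPENDIXES

### A. PROOF OF LEMMA 4.2

Each entry of $ZZ^\top/D$, $Z'Z'^\top/D$ and $ZZ'^\top/D$ has variance at most $2/D$. By Chebyshev's inequality, with probability at least $1-\theta$ all of them are within $q\sqrt{6/(\theta D)}$ of their means.

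On this event, for large $D$, the matrix $(\operatorname{diag}d)^{1/2}(ZZ^\top/D)^{-1/2}$ maps $Z/\sqrt D$ to a $d$-frame. Since $d_a\ge\eta$, this matrix tends to the identity at a computable rate depending only on $q,\eta,\theta$. The same holds for $Z'$.

Choose $D$ so that both matrices are within $\theta/20$ of a frame in Frobenius norm, and the entries of $ZZ'^\top/D$ are within $\theta/2$ of $K$. Let $\mathcal N_d$ be a $\theta/20$-net of the compact set of $d$-frames. Rounding moves each row by at most $\theta/10$, and so changes each inner product by less than $\theta/2$. □

### B. ANALYTIC FACTS USED IN THEOREM 4.6

Fix a finite probability space and $0<\eta<1$. On its $R$-fold product, $\mathsf T$ independently resamples each coordinate with probability $\eta$. The *influence* $\mathrm{Inf}_l(h)$ is the expected variance of $h$ in coordinate $l$. No constant below depends on $R$.

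*Fact B.1 (Hypercontractivity [O'Donnell 2014, Chapter 10]).* There is $\gamma>0$ such that $\|\mathsf Th\|_2^2\le(\mathbb Eh)^{1+\gamma}$ for every $h$ with values in $[0,1]$.

*Fact B.2 (Invariance [Mossel 2010; Isaksson and Mossel 2012]).* Let $X$ be a finitely supported random vector, and let $\mathcal G$ be Gaussian with the same first and second moments. For every Lipschitz $\Psi:\mathbb R^m\to\mathbb R$ and every $\zeta>0$ there is $\tau>0$ with the following property. Let $P_1,\dots,P_m$ be polynomials in $R$ independent copies of $X$, each affine in every copy. Suppose that each $P_j$ equals $\mathsf Th_j$ for a $[0,1]$-valued $h_j$ and has all influences at most $\tau$. More generally, the first condition may be replaced by the condition that the part of $P_j$ of degree above $t$ has variance at most $(1-\eta)^{2t}$ for all $t\geq0$. Then replacing the copies of $X$ by copies of $\mathcal G$ changes $\mathbb E\Psi(P_1,\dots,P_m)$ by at most $\zeta$.

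*Fact B.3 (Influences [O'Donnell 2014, Chapter 8]).* The function $\mathrm{Inf}_l(h)$ is convex in $h$, and $\sum_l\mathrm{Inf}_l(\mathsf Th)\le\mathbb E[h^2]/\eta$.

## REFERENCES

Vedangi Bengali, Nikolaj Tatti, Iiro Kumpulainen, Florian Adriaens, and Nate Veldt. 2025. The densest SWAMP problem: Subhypergraphs with arbitrary monotonic partial edge rewards. In *Proceedings of ECML PKDD*.

Aditya Bhaskara, Moses Charikar, Rajsekar Manokaran, and Aravindan Vijayaraghavan. 2012. On quadratic programming with a ratio objective. In *Proceedings of ICALP*.

Moses Charikar. 2000. Greedy approximation algorithms for finding dense components in a graph. In *Proceedings of APPROX*.

Chandra Chekuri, Kent Quanrud, and Manuel R. Torres. 2022. Densest subgraph: Supermodularity, iterative peeling, and flow. In *Proceedings of SODA*.

Suprovat Ghoshal and Euiwoong Lee. 2022. A characterization of approximability for biased CSPs. In *Proceedings of STOC*.

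Andrew V. Goldberg. 1984. *Finding a Maximum Density Subgraph*. Technical report, University of California, Berkeley.

Bryan Hooi, Kijung Shin, Hyun Ah Song, Alex Beutel, Neil Shah, and Christos Faloutsos. 2017. Graph-based fraud detection in the face of camouflage. *ACM Transactions on Knowledge Discovery from Data* 11, 4, Article 44.

Marcus Isaksson and Elchanan Mossel. 2012. Maximally stable Gaussian partitions with discrete applications. *Israel Journal of Mathematics* 189.

Kumar Jogdeo and S. M. Samuels. 1968. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Annals of Mathematical Statistics* 39, 4.

Subhash Khot. 2002. On the power of unique 2-prover 1-round games. In *Proceedings of STOC*.

Elchanan Mossel. 2010. Gaussian bounds for noise correlation of functions. *Geometric and Functional Analysis* 19, 6.

Ryan O'Donnell. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

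OpenAI. 2026. The Unique Games Theorem. Preprint, github.com/openai/math.

Prasad Raghavendra. 2008. Optimal algorithms and inapproximability results for every CSP? In *Proceedings of STOC*.

Prasad Raghavendra and David Steurer. 2009. How to round any CSP. In *Proceedings of FOCS*.

Luca Trevisan. 2012. Max Cut and the smallest eigenvalue. *SIAM Journal on Computing* 41, 6.

Charalampos Tsourakakis. 2015. The k-clique densest subgraph problem. In *Proceedings of WWW*.
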